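# Conic separation of finite sets with a free apex: complexity, inapproximability and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the complexity of separating two finite subsets of $\mathbb{Q}^n$ by a revolution cone with a free apex, the dimension $n$ being part of the input. The problem is complete for $\exists\mathbb{R}$, the class defined by the existential theory of the reals. Its weakest approximate form is just as hard: for two sets of $p$ points each and any fixed $\varepsilon\in(0,1)$, it is $\exists\mathbb{R}$-hard to tell whether some cone separates them strictly or no cone classifies more than $p+p^{\varepsilon}$ points correctly. We also obtain a dichotomy for every fixed semialgebraic family of solids of revolution defined over $\mathbb{Q}$. Strict separation is in NP if all the solids are bounded by pieces of spheres and hyperplanes. Otherwise it is $\exists\mathbb{R}$-complete, with the same gap. Finally, every real algebraic set defined over $\mathbb{Q}$ is homeomorphic to the set of cones that separate, in the non-strict sense, some pair of finite sets.

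*Mathematics Subject Classification:* 90C26, 90C60, 68Q17, 14P10.

*Key words:* Conic separation, solid of revolution, classification, existential theory of the reals, hardness of approximation, universality.

## 1 Introduction

A geometric classifier is obtained by fixing a class of hypersurfaces and looking for a member that leaves two disjoint finite sets $\mathcal A,\mathcal B\subseteq\mathbb R^n$ on opposite sides. For hyperplanes, spheres and general quadrics, the search is a linear program; see Mangasarian [12]. A hyperplane is often too rigid, while a quadric has on the order of $n^2$ parameters. Astorino, Gaudioso and Seeger [1] proposed an intermediate model with $2n$ parameters, the revolution cone. It is the zero set of
$$f(x,z,y,s)=s\,\|x-z\|-y^T(x-z),$$
with apex $z$ in a given region $Z\subseteq\mathbb R^n$, axis $y$ in the unit sphere $\mathbb S_n$ of $\mathbb R^n$, and aperture coefficient $s\in[0,1]$. Their conic separation problem is
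$$(\mathrm{CS})\qquad\begin{cases}\text{find }(z,y,s)\in Z\times\mathbb S_n\times[0,1]\text{ with}\\ f(a,z,y,s)\le0\quad\text{for all }a\in\mathcal A,\\ f(b,z,y,s)\ge0\quad\text{for all }b\in\mathcal B.\end{cases}$$
The solution set is denoted by $F(\mathcal A,\mathcal B)$. A solution is called a *separator*, and it is *strict* if all the inequalities are strict.

The case $Z=\{0\}$ is well understood. A strict separator exists exactly when two explicit polytopes are disjoint [1, Theorem 2.3], and the solution set is path-connected if the data span the space [1, Lemma 2.1]. A moving apex leads to nonconvex nonsmooth programs [2]. One would like to know whether that difficulty is intrinsic, and whether another shape, say a cylinder or a spheroid, would avoid it. The following terminology covers all such shapes at once.

Fix an integer $\kappa\ge1$ and put $\Omega=\{(h,\rho)\in\mathbb R^\kappa\times\mathbb R:\rho>\|h\|^2\}$. For $n>\kappa$, a *placement* is a map
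$$L:\mathbb R^n\to\operatorname{cl}\Omega,\qquad L(x)=\big(Y^T(x-z),\ \|x-z\|^2\big),$$
where $z\in\mathbb R^n$ and $Y$ has $\kappa$ orthonormal columns. A *profile* is a semialgebraic set $S\subseteq\mathbb R^{\kappa+1}$ equal to the closure of its interior. For $\kappa=1$, the set $L^{-1}(S)$ is a solid of revolution in the usual sense. In general its axis $z+\operatorname{range}Y$ has dimension $\kappa$.

**Definition 1.1.** *A* family $\mathcal S$ *is a collection of profiles forming the fibers of a semialgebraic set defined over $\mathbb Q$. Its* solids *are the sets $\mathcal K=L^{-1}(S)$, with $S\in\mathcal S$ and $L$ a placement. A solid* strictly separates *$(\mathcal A,\mathcal B)$ if $\mathcal A\subseteq\operatorname{int}\mathcal K$ and $\mathcal B\cap\mathcal K=\emptyset$. The family is* flat *if $\partial S\cap\Omega$ lies in finitely many hyperplanes for each $S\in\mathcal S$, and* curved *otherwise.*

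Flatness means that, away from the axis, the solids are bounded by pieces of hyperplanes and of spheres centered on the axis. Balls, shells, lenses and polyhedra with a bounded number of facets give flat families. Cylinders, spheroids, paraboloids and tori give curved ones. So do the cones, whose profiles are
$$S_s=\{(h,\rho)\in\mathbb R^2: h\ge s\sqrt{|\rho|}\},\qquad s\in[0,1].\tag{1}$$

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients. It contains NP. Throughout, the data are rational and $n$ is part of the input. We prove three results.

- With $Z=\mathbb R^n$, solvability of (CS) is $\exists\mathbb R$-complete. It is even $\exists\mathbb R$-hard to distinguish strictly separable data from data on which every cone fails on almost half of the points (Theorem 5.1).
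- The same holds for strict separation by any fixed curved family, whereas strict separation by a fixed flat family is in NP (Theorem 6.1).
- With $Z=\mathbb R^n$, the set $F(\mathcal A,\mathcal B)$ can be homeomorphic to any real algebraic set defined over $\mathbb Q$ (Theorem 7.1).

Thus, unless $\mathrm{NP}=\exists\mathbb R$, conic separability has no short, efficiently checkable certificates. These are worst-case statements. Our hard instances contain extremely close points with opposite labels, and nothing is claimed about data with a substantial margin.

The closest geometric results that we know are at the level of NP. Megiddo proved NP-hardness of separation by two hyperplanes [13] and of enclosure in a cylinder of given radius [14]. Khot and Saket [10] proved that intersections of two half-spaces are hard to learn weakly by functions of boundedly many half-spaces. At the level of $\exists\mathbb R$, exact training of neural networks of unbounded size is complete [4]. The principle that curvature causes $\exists\mathbb R$-hardness is due to Miltzow and Schmiermann [15], for constraint systems in which addition and a curved constraint can be imposed freely on the variables. Hardness of approximation for $\exists\mathbb R$ is recent; see the PCP theorem of Stade [19] and the work of Dorfer et al. [6]. We are not aware of an earlier complexity result for (CS).

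Our proof uses no PCP theorem. We put $\mathcal A$ and $\mathcal B$ on two very close sheets of the unit sphere. A boundary that separates more than a few pairs of points must pass between the sheets over a whole patch. At some point it then inherits their second derivatives. But its second fundamental form has low rank, and the sheets are designed so that this is possible only if a given quadratic system is solvable.

## 2 Quadratic systems and matrices of nearly rank one

It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [17, Lemma 3.9]. Homogenize them with a variable $x_0$ and add the equation $\|x\|^2+x_*^2=x_0^2$, with $x_*$ a new variable. This shows that the following problem is $\exists\mathbb R$-hard:
$$(\mathrm Q)\qquad\text{do given integer quadratic forms }g_1(u),g_2(u),\dots\text{ have a common real zero }u\ne0\,?$$

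We need a bound of Jeronimo, Perrucci and Tsigaridas [9, Theorem 1]. Let $G$ be an integer polynomial of degree at most four in $k\ge2$ variables, with coefficients bounded by $H\ge 2k+2$. If its minimum on $\mathbb S_k$ is positive, then that minimum is at least $(2^{4-k/2}H4^k)^{-k8^k}$. Applied to $\sum_jg_j^2$, this yields an integer $J\ge2$, computable in polynomial time and polynomially bounded, such that
$$\text{(Q) unsolvable}\quad\Longrightarrow\quad\max_j|g_j(u)|\ge2^{-2^J}\|u\|^2\ \text{ for all }u.\tag2$$

Combining such a bound with repeated squaring is a known way of passing from equations to strict inequalities [18]. The next lemma gives the form that we need. Matrix norms are operator norms, and $\operatorname{sv}_2(M)$ is the second largest singular value of $M$.

**Lemma 2.1.** *From an instance of* (Q) *one computes in polynomial time an integer $\Lambda\ge1$ and a rational linear space $U$ of symmetric $k\times k$ matrices, on which the entry $M_{kk}$ does not vanish identically, with the following properties.*

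*(a) If* (Q) *is solvable, then $vv^T\in U$ for some unit vector $v$ with $v_k\ne0$.*

*(b) If* (Q) *is unsolvable, then $U$ contains no matrix of rank one, and*
$$|M_{kk}|\le\Lambda\operatorname{sv}_2(M)\quad\text{for all }M\in U.$$

*Proof.* Write $v=(u,\alpha_0,\dots,\alpha_J)\in\mathbb R^k$ and consider the quadratic forms
$$g_j(u),\qquad\|u\|^2+\sum_{i=1}^J\alpha_i^2-\alpha_0^2,\qquad4\alpha_0\alpha_{i+1}-\alpha_i^2\quad(0\le i<J).\tag3$$
Replace each monomial $v_av_b$ by $M_{ab}$, and let $U$ be the common kernel of the resulting linear forms. It contains the symmetric matrix whose only nonzero entries are $1$ at $(\alpha_0,\alpha_0)$ and $(\alpha_J,\alpha_J)$, and $1/4$ at $(\alpha_0,\alpha_1)$ and $(\alpha_1,\alpha_0)$. So $M_{kk}$ does not vanish on $U$.

For (a), take $\alpha_i=4^{1-2^i}$, scale a solution $u$ of (Q) so that the middle form in (3) vanishes, and normalize $v$.

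For (b), let $\Delta=\Delta(v)$ be the largest absolute value of the forms (3). We claim that
$$\Delta(v)>0\quad\text{and}\quad\alpha_J^2\le11J\,\Delta(v)\qquad\text{for all }v\ne0.\tag4$$
If $\alpha_0^2\le10J\Delta$, the middle form gives $\|u\|^2+\sum_{i\ge1}\alpha_i^2\le(10J+1)\Delta$, and (4) follows. Otherwise one may assume by homogeneity that $\alpha_0=1$ and $\Delta<1/(10J)$. From $|\alpha_{i+1}|\le(\alpha_i^2+\Delta)/4$ one gets by induction
$$|\alpha_i|\le2^{1-2^i}+\Delta.$$
Hence $\sum_{i\ge1}\alpha_i^2\le2\sum_{i\ge1}4^{1-2^i}+2J\Delta^2<0.56$, and the middle form gives $\|u\|^2\ge1/3$. By (2), $\Delta\ge2^{-2^J}/3>0$. Thus $|\alpha_J|\le7\Delta$ and $\alpha_J^2\le5\Delta$, which proves (4).

The first part of (4) excludes matrices of rank one. Write $M\in U$ as $\pm vv^T+E$ with $\|E\|=\operatorname{sv}_2(M)$. Let the integer $\Theta$ bound the sum of the absolute values of the coefficients of each form in (3). Then $\Delta(v)\le\Theta\|E\|$, and therefore $|M_{kk}|\le(11J\Theta+1)\|E\|$. □

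Note that $\Lambda$ has polynomially many digits, although the bound (2) is doubly exponentially small.

## 3 Sheets and patches on the unit sphere

Fix an integer $d\ge2$ and let $\mathbb B=\{\chi\in\mathbb R^m:\|\chi\|\le1/10\}$. We first construct many small cubes, only a few of which can be met by a hypersurface of degree $4d$. The substitution in the proof is a familiar device of polynomial identity testing; cf. [11].

**Lemma 3.1.** *There is an integer $K$, polynomially bounded in $m$ and computable in time polynomial in $m$, with the following property. Given $p$, one computes in time polynomial in $m$ and $p$ a rational $\theta>0$ and disjoint closed axis-parallel cubes $C_1,\dots,C_p\subseteq\mathbb B$, with rational centers and side $2\theta$, such that each nonzero real polynomial of degree at most $4d$ has zeros in at most $K$ cubes.*

*Proof.* Let $T$ be the number of monomials of degree at most $4d$ in $m$ variables. Choose positive integers $e_1=1,e_2,\dots,e_m$ so that the substitution $\chi_j=\tau^{e_j}$ sends these monomials to distinct powers of $\tau$. This can be done one variable at a time with $e_j\le T^2+1$, because each pair of monomials in the first $j$ variables forbids at most one value of $e_j$. Set
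$$K=4d\max_je_j,\qquad\tau_i=\frac i{20mp},\qquad\theta^{-1}=8dT(K+1)(40mp)^K,$$
and center $C_i$ at $(\tau_i^{e_1},\dots,\tau_i^{e_m})$. The cubes are disjoint and lie in $\mathbb B$.

Let $G$ have degree at most $4d$ and largest coefficient $1$ in absolute value. The univariate polynomial $G(\tau^{e_1},\dots,\tau^{e_m})$ has the same coefficients and degree at most $K$. If $G$ has a zero in $C_i$, this polynomial is at most $4dT\theta$ in absolute value at $\tau_i$. If that happens for $K+1$ indices, Lagrange interpolation bounds every coefficient by $(K+1)\,4dT\theta\,(40mp)^K=1/2$, a contradiction. □

Split the variable as $\chi=(\xi,\zeta)$, with $\zeta\in\mathbb R^N$ and $N\ge3$. Let $W:\mathbb R^m\to\mathbb R^q$ be a polynomial map of degree at most two with rational coefficients such that

- $W$ depends only on $\xi$;
- the quadratic parts of its components are linearly independent;
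- $\|W\|\le1/10$ on $\mathbb B$.

Put $n=m+q+1$, write points of $\mathbb R^n$ as $x=(\chi,w,x_n)$, and set $g=1-\|\chi\|^2-\|W\|^2$. The *sheet* of $W$ is the image of $\mathbb B$ under
$$\chi\mapsto\big(\chi,\,W(\chi),\,\sqrt{g(\chi)}\big)\in\mathbb S_n.$$
Its $i$-th *patch* is the image of $C_i$.

**Lemma 3.2.** *(a) A polynomial on $\mathbb R^n$ of degree at most $d$ that has zeros in more than $K$ patches vanishes on the sheet.*

*(b) Let $(z,y,s)\in\mathbb R^n\times\mathbb S_n\times[0,1]$. If $f(\cdot,z,y,s)$ has zeros in more than $K$ patches, then $s>0$, $y=(v,0,0)$, $z=(z_\chi,z_w,0)$, and*
$$(v^T\chi-y^Tz)^2=s^2\big(1+\|z\|^2-2z_\chi^T\chi-2z_w^TW(\chi)\big)\quad\text{for all }\chi\in\mathbb R^m.\tag5$$

*Proof.* (a) Substituting $w=W(\chi)$ and $x_n^2=g(\chi)$ brings the polynomial to the form $P_1(\chi)+P_2(\chi)x_n$. Then $P_1^2-gP_2^2$ has degree at most $4d$ and has zeros in more than $K$ cubes, so it is the zero polynomial. Since $g<0$ on a nonempty open subset of $\mathbb R^m$, one gets $P_1=P_2=0$.

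(b) Apply this argument to $(y^T(x-z))^2-s^2(1+\|z\|^2-2z^Tx)$, which vanishes at the zeros of $f$ on $\mathbb S_n$. Put $h=y_\chi^T\chi+y_w^TW-y^Tz$, and let $R$ be the right-hand side of (5). One obtains the polynomial identities
$$h^2+y_n^2g-R=0,\qquad y_nh+s^2z_n=0.$$
If $y_n\ne0$, then $h$ is constant and the coefficient of $\zeta_1^2$ in the first identity is $-y_n^2$, which is impossible. So $y_n=0$ and $h^2=R$. Hence $h$ has degree at most one, which forces $y_w=0$. Since $y\ne0$, the polynomial $h$ is not constant. Thus $s>0$ and $z_n=0$. □

**Lemma 3.3.** *Each patch contains infinitely many rational points. There is an absolute constant $c$ such that, if $W$ and the cube have total bit length $b$ and $N\ge c\log b$, one such point can be found in polynomial time.*

*Proof.* Freeze $\xi$ at its value in the center of the cube. The remaining coordinates $(\zeta,x_n)$ must lie on a sphere of $\mathbb R^{N+1}$ with rational squared radius $A/B=AB/B^2$, near the point $\pi$ corresponding to the center. Writing $AB$ as a sum of at most $N+1$ squares gives a rational point $\pi_0$ on that sphere. Four squares always suffice. For an efficient procedure, repeatedly subtract the largest possible square. A step takes an integer $X$ to at most $2\sqrt X$, so $O(\log b)$ squares are used.

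Change the sign of $\pi_0$, if necessary, so that $\pi_0^T\pi\le0$. Then $\|\pi_0-\pi\|\ge1$, and the reflection along $\pi_0-\pi$ sends $\pi_0$ to $\pi$. Reflecting along a rational approximation of $\pi_0-\pi$ gives a rational point of the sphere, whose distance to $\pi$ is at most a constant times the error. An error that is a small multiple of $\theta$ puts this point in the patch. The same argument applies to any target near $\pi$, and so gives infinitely many points. □

## 4 Building the data sets

### 4.1 The rank of a family

We use the following standard facts of semialgebraic geometry [3, 5, 7].

- Sets defined by first-order formulas are semialgebraic.
- In a semialgebraic family, the number of connected components is bounded, and each member with empty interior lies in the zero set of a nonzero polynomial of bounded degree.
- A semialgebraic function on a cube is $C^2$ outside a closed set of lower dimension.
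- Almost all fibers of a semialgebraic map from a set of dimension at most $a$ to $\mathbb R^b$ have dimension at most $a-b$.

Call a point of $\partial S$ *smooth* if $\partial S$ is a $C^2$ hypersurface near it. By stratification, the other points of $\partial S$ form a semialgebraic set $\operatorname{Sing}S$ of dimension at most $\kappa-1$. The *rank* of a family $\mathcal S$ is the largest rank of the second fundamental form of $\partial S$ at a smooth point in $\Omega$, over all $S\in\mathcal S$. It is $0$ if there is no such point.

**Lemma 4.1.** *Near a smooth point, $S$ occupies exactly one side of $\partial S$. A family is flat if and only if its rank is $0$, and then the number of hyperplanes in Definition 1.1 is bounded independently of $S$.*

*Proof.* Every ball centered on $\partial S$ meets both $\operatorname{int}S$ and the complement of $S$, so it is disconnected by $\partial S$. This gives the first assertion. It also shows that $\partial S$ has dimension $\kappa$ in every such ball, so smooth points are dense in $\partial S$.

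If the rank is $0$, each of the boundedly many components of the smooth part of $\partial S\cap\Omega$ lies in a hyperplane. By density, these hyperplanes cover $\partial S\cap\Omega$. Conversely, finitely many hyperplanes cannot cover a piece of hypersurface whose second fundamental form is nowhere zero. □

### 4.2 The construction

Fix $\varepsilon\in(0,1)$, a family $\mathcal S$ of rank $r\ge1$, and signs $\sigma_1,\dots,\sigma_r\in\{-1,1\}$. Choose $d\ge2$ so that each $\partial S$ lies in the zero set of a nonzero polynomial of degree at most $d$. Let $c_0$ be the integer, depending only on $\mathcal S$, that is defined in Step 2 of Proposition 4.3.

Take an instance of (Q) of bit length $N$. By repeating equations, one may assume that $N$ exceeds any given constant. Compute $U$ and $\Lambda$ by Lemma 2.1, and a rational basis $\Phi_1,\dots,\Phi_q$ of $U$ with $\sum_j\|\Phi_j\|\le1/10$. Put $m=rk+N$ and $\chi=(\xi^1,\dots,\xi^r,\zeta)$, with $\xi^l\in\mathbb R^k$. Define $W:\mathbb R^m\to\mathbb R^q$ and $\nu\in\mathbb Q^q\setminus\{0\}$ by
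$$W_j(\chi)=\sum_{l=1}^r\sigma_l\,(\xi^l)^T\Phi_j\,\xi^l,\qquad\nu_j=(\Phi_j)_{kk}.$$
Take $K$ from Lemma 3.1, put $p=(4K)^{\lceil1/\varepsilon\rceil}$, and compute $\theta$ and the cubes. Set
$$\gamma=\frac1{100\Lambda},\qquad\gamma'=\frac\gamma{2m},\qquad\eta=\gamma'\Big(\frac\theta{12c_0m^2}\Big)^2.\tag6$$
For $\chi\in\mathbb B$ and $|t|\le\eta$, let
$$\Psi(\chi,t)=\Big(\chi,\ W(\chi)+t\nu,\ \sqrt{1-\|\chi\|^2-\|W(\chi)+t\nu\|^2}\Big).$$
Finally, choose rational points
$$a_i\in\Psi(C_i,-\eta),\qquad b_i\in\Psi(C_i,\eta),\qquad i=1,\dots,p.$$
They lie in the patches of the sheets of $W-\eta\nu$ and $W+\eta\nu$. All the numbers above have bit length polynomial in $N$. Hence Lemma 3.3 applies for large $N$, and the construction takes polynomial time. The $2p$ points are distinct, because the cubes are disjoint and $\nu\ne0$.

**Proposition 4.2.** *If* (Q) *is solvable, there are $v\in\mathbb S_k$ and $\lambda\in\mathbb R^q$ such that*
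$$P(x)=\sum_{l=1}^r\sigma_l(v^T\xi^l)^2-\lambda^Tw$$
*satisfies $P(a_i)>0>P(b_i)$ for all $i$.*

*Proof.* Take $v$ from Lemma 2.1(a) and write $vv^T=\sum_j\lambda_j\Phi_j$. Then $P(\Psi(\chi,t))=-t\,\lambda^T\nu=-t\,v_k^2$. □

### 4.3 The unsolvable case

**Proposition 4.3.** *Suppose that* (Q) *is unsolvable. Let $S\in\mathcal S$, and let $L:\mathbb R^n\to\mathbb R^{\kappa+1}$ be an affine map with $L(\mathbb S_n)\subseteq\operatorname{cl}\Omega$. Then there are at most $2K$ indices $i$ for which one of $L(a_i),L(b_i)$ lies in $\operatorname{int}S$ and the other lies outside $S$.*

*Proof.* Suppose that there are more than $2K$ such indices. They keep their property under small perturbations of $L$.

*Step 1. A graph between two patches.* By slightly increasing the last component of $L$, one may assume that $L(\mathbb S_n)\subseteq\Omega$. This inclusion is stable by compactness, so one may also assume that $L$ is surjective. Let $E\ne0$ be a polynomial of degree at most $d$ vanishing on $\partial S$. The set
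$$\{(\chi,t,b):L(\Psi(\chi,t))+b\in\operatorname{Sing}S\}$$
has dimension at most $(m+1)+(\kappa-1)$. Its fiber over almost every $b\in\mathbb R^{\kappa+1}$ therefore has dimension at most $m-1$. After adding a small generic vector to $L$, one has:

(i) for almost every $\chi\in\mathbb B$, the curve $t\mapsto L(\Psi(\chi,t))$ avoids $\operatorname{Sing}S$;

(ii) $E(L(a_1))\ne0$ and $E(L(b_1))\ne0$.

By (ii) and Lemma 3.2(a), the polynomial $E\circ L$ has zeros in at most $K$ patches of each sheet. So, for one of our indices $i$, the images under $L$ of both $i$-th patches avoid $\partial S$. These images are connected, so one lies in $\operatorname{int}S$ and the other lies outside $S$. Consequently
$$t(\chi)=\min\{t\in[-\eta,\eta]:L(\Psi(\chi,t))\in\partial S\}$$
is a well-defined semialgebraic function on $C_i$.

*Step 2. A point where the graph has small derivatives.* On a line $\chi=\chi'+\tau e$ with $\|e\|=1$, one has
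$$L(\Psi(\chi,t))=G_1(\tau,t)+\sqrt{G_2(\tau,t)}\;b',$$
where $G_1$ is a polynomial map of degree at most two, $G_2$ is a polynomial of degree at most four, and $b'\in\mathbb R^{\kappa+1}$. The restrictions of $t(\cdot)$ to segments thus belong to a single semialgebraic family of univariate functions. Its parameters are those of $S$, the coefficients of $G_1,G_2,b'$, the number $\eta$, and the endpoints. This family depends only on $\mathcal S$, and not on $m$.

Hence there is an integer $c_0\ge1$, depending only on $\mathcal S$, with the following property. For every such restriction and every threshold $\gamma'$, the open set where it is $C^2$ with $|t'|>\gamma'$ consists of at most $c_0$ intervals, and the same holds for $|t''|>\gamma'$.

Since $|t|\le\eta$, an interval of the first kind has length at most $2\eta/\gamma'$. On an interval of the second kind, of length $l$, taking second differences gives $\gamma'l^2/4\le4\eta$. By (6), the total length of all these intervals is at most
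$$6c_0\sqrt{\eta/\gamma'}=\theta/(2m^2).$$

Apply this in the coordinate directions $\mathbf e_a$ and the directions $(\mathbf e_a+\mathbf e_b)/\sqrt2$, $a<b$. There are at most $m^2$ of them, and the projection of $C_i$ along each has volume at most $\sqrt2\,(2\theta)^{m-1}$. By Fubini's theorem, the points where one of these first or second directional derivatives exceeds $\gamma'$ in absolute value fill less than half of $C_i$.

Choose an interior point $\chi^0$ outside this set, satisfying (i), and near which $t(\cdot)$ is $C^2$. There the entries of $\nabla t$ are bounded by $\gamma'$ and those of $\nabla^2t$ by $2\gamma'$. Thus
$$\|\nabla t(\chi^0)\|\le\gamma,\qquad\|\nabla^2t(\chi^0)\|\le\gamma.\tag7$$

*Step 3. A Hessian of low rank.* Write $x(\chi)=\Psi(\chi,t(\chi))=(\chi,w(\chi),x_n(\chi))$. By (i), $\omega^0=L(x(\chi^0))$ is a smooth point of $\partial S\cap\Omega$. Let $\varphi=0$ be a $C^2$ local equation of $\partial S$, with $\nabla\varphi(\omega^0)\ne0$. Since $L$ is surjective, the linear form
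$$\psi(x)=\nabla\varphi(\omega^0)^T\big(L(x)-L(0)\big)=u^T\chi+\lambda^Tw+\beta x_n$$
is nonzero. Differentiate the identity $\varphi(L(x(\chi)))=0$ twice at $\chi^0$. One finds that $\psi(x(\chi))$ has a critical point there, with Hessian
$$H=-D^T\,\nabla^2\varphi(\omega^0)\,D,$$
where $D$ is the Jacobian of $L(x(\chi))$. The columns of $D$ are tangent to $\partial S$, so $\operatorname{rank}H\le r$.

*Step 4. The contradiction.* Put
$$M=\sum_j\lambda_j\Phi_j\in U,\qquad\widetilde M=\operatorname{diag}(\sigma_1M,\dots,\sigma_rM,0),$$
where the zero block has order $N$. Since $\lambda^T\nu=M_{kk}$, a direct computation gives
$$H=2\widetilde M+M_{kk}\nabla^2t+\beta\,\nabla^2x_n.\tag8$$
At $\chi^0$, the scaling of the $\Phi_j$ and (7) give $\|w\|\le0.01$, $\|Dw\|\le0.03$ and $\sum_j\|\nabla^2w_j\|\le0.3$. Hence $x_n\ge0.99$ and $\|\nabla x_n\|\le0.11$. Differentiating $\|x(\chi)\|^2=1$ twice yields
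$$x_n\nabla^2x_n=-I-(Dw)^TDw-\sum_jw_j\nabla^2w_j-\nabla x_n\nabla x_n^T,$$
and so $\|\nabla^2x_n+I\|\le1/2$.

Since $N>r$, the kernel of $H$ contains a unit vector $e$ supported on the $\zeta$-coordinates. Evaluating the quadratic form (8) at $e$ gives $|\beta|/2\le\gamma|M_{kk}|$. Going back to (8), one obtains
$$\|H-2\widetilde M\|\le4\gamma|M_{kk}|.$$
The distance from $\widetilde M$ to the matrices of rank at most $r$ is its $(r+1)$-st singular value, which equals $\operatorname{sv}_2(M)$. Therefore, by Lemma 2.1(b),
$$|M_{kk}|\le\Lambda\operatorname{sv}_2(M)\le2\Lambda\gamma\,|M_{kk}|=|M_{kk}|/50.$$
It follows that $M_{kk}=0$, $\beta=0$ and $\operatorname{sv}_2(M)=0$. As $U$ contains no matrix of rank one, $M=0$ and $\lambda=0$. Now $\psi(x(\chi))=u^T\chi$ has a critical point, so $u=0$. This contradicts $\psi\ne0$. □

## 5 The complexity of conic separation

We say that it is *$\exists\mathbb R$-hard to distinguish* two alternatives if every problem in $\exists\mathbb R$ has a deterministic polynomial-time reduction sending its positive instances to the first and its negative instances to the second.

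**Theorem 5.1.** *Let $Z=\mathbb R^n$ and fix $\varepsilon\in(0,1)$. For disjoint sets $\mathcal A=\{a_1,\dots,a_p\}$ and $\mathcal B=\{b_1,\dots,b_p\}$ of rational unit vectors, it is $\exists\mathbb R$-hard to distinguish between the following alternatives:*

*(a) there is a strict separator;*

*(b) for every $(z,y,s)$, one has $f(a_i,z,y,s)\,f(b_i,z,y,s)>0$ for all but at most $p^\varepsilon$ indices $i$.*

*In particular, the existence of a separator and the existence of a strict separator are both $\exists\mathbb R$-complete problems.*

*Proof.* Both problems are clearly in $\exists\mathbb R$. Apply the construction of Section 4.2 to the family (1), which has rank one, with $\sigma_1=1$.

Suppose that (Q) is solvable. Take $v$ and $\lambda$ from Proposition 4.2. In the coordinates $(\xi,\zeta,w,x_n)$, put
$$y=(v,0,0,0),\qquad z_0=(0,0,-\lambda/2,0),\qquad R=\sqrt{1+\|\lambda\|^2/4}.$$
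Let $\delta(x)$ be the distance from $x$ to the line $z_0+\mathbb Ry$. On the unit sphere one has $P(x)=R^2-\delta(x)^2$. So the cylinder $\{\delta\le R\}$ strictly separates the data. The solid cone with axis $y$, apex $z_0-Ty$ and half-aperture angle $\arctan(R/T)$ is
$$\{x:\delta(x)\le R+R\,y^T(x-z_0)/T\}.$$
For large $T$ it gives a strict separator.

Suppose now that (Q) is unsolvable, and fix $(z,y,s)$. If $f$ had zeros in more than $K$ patches of one of the two sheets, comparing the quadratic terms in (5) would give a matrix of rank one in $U$. Hence $f$ vanishes at $a_i$ or $b_i$ for at most $2K$ indices. Next, consider the affine map
$$L(x)=\big(y^T(x-z),\ 1+\|z\|^2-2z^Tx\big).$$
It sends $\mathbb S_n$ into $\operatorname{cl}\Omega$. On $\mathbb S_n$, the inequality $f<0$ means $L(x)\in\operatorname{int}S_s$, and $f>0$ means $L(x)\notin S_s$. By Proposition 4.3, $f$ has opposite signs at $a_i$ and $b_i$ for at most $2K$ indices. Since $4K\le p^\varepsilon$, alternative (b) holds. □

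Under (b), no cone satisfies more than $p+p^\varepsilon$ of the $2p$ inequalities in (CS), while a distant hyperplane always satisfies $p$ of them. Combining many cones does not help.

**Corollary 5.2.** *Under alternative (b), a rule that labels a point according to the signs of $f$ for $T$ given cones classifies at most $p+Tp^\varepsilon$ points correctly. Hence it is $\exists\mathbb R$-hard to distinguish data strictly separated by one cone from data for which every error-free rule of this kind needs at least $p^{1-\varepsilon}$ cones.*

*Proof.* For all but at most $Tp^\varepsilon$ indices, $a_i$ and $b_i$ have the same sign vector and so receive the same label. □

**Remark 5.3.** The exponent in Corollary 5.2 cannot be raised above $1$, because $2p-1$ parallel hyperplanes always suffice. Note also that in the solvable case a separating quadric exists for our data, and linear programming finds one. The hardness comes from prescribing the shape.

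## 6 Separation by other solids of revolution

A solid $\mathcal K$ *cuts* a pair of points if one of them lies in $\operatorname{int}\mathcal K$ and the other lies outside $\mathcal K$.

**Theorem 6.1.** *Let $\mathcal S$ be a fixed family as in Definition 1.1.*

*(a) If $\mathcal S$ is curved, strict separability by a solid of $\mathcal S$ is $\exists\mathbb R$-complete. Moreover, for fixed $\varepsilon\in(0,1)$ and sets of $p$ points each, it is $\exists\mathbb R$-hard to distinguish strictly separable data from data for which every solid of $\mathcal S$ cuts at most $p^\varepsilon$ of the pairs $\{a_i,b_i\}$.*

*(b) If $\mathcal S$ is flat, strict separability by a solid of $\mathcal S$ is in* NP.

One observation serves both parts. A small generic change of $z$ moves all data points off the axis, and preserves cuts and strict separation. Off the axis, a placement $L$ is a submersion with values in $\Omega$, so $x\in\operatorname{int}\mathcal K$ is equivalent to $L(x)\in\operatorname{int}S$. Thus strict separability amounts to the existence of $S\in\mathcal S$ and a placement $L$ with
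$$L(\mathcal A)\subseteq\operatorname{int}S,\qquad L(\mathcal B)\cap S=\emptyset.\tag9$$
Since the family is fixed, this is an existential sentence of polynomial size. So the problem is always in $\exists\mathbb R$.

### 6.1 Curved families

*Proof of Theorem 6.1(a).* By Lemma 4.1, the rank $r$ of $\mathcal S$ is positive. Choose $S^*\in\mathcal S$ and a smooth point $(h^*,\rho^*)\in\partial S^*\cap\Omega$ where it is attained. In suitable affine coordinates $\omega_1,\dots,\omega_{\kappa+1}$ centered there, $S^*$ is locally given by
$$\omega_{\kappa+1}\le G(\omega_1,\dots,\omega_\kappa),\qquad G=\sum_{l=1}^r\sigma_l\omega_l^2+o(\omega_1^2+\dots+\omega_\kappa^2),$$
with $\sigma_l=\pm1$. Fix a rational $R>0$ with $R^2<\rho^*-\|h^*\|^2$. The signs and $R$ are constants of the reduction. Run the construction of Section 4.2 with these signs, and output the images of the data under
$$x\mapsto(Rx,0)\in\mathbb R^n\times\mathbb R^{\kappa+1}.$$

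Suppose that (Q) is unsolvable. For any placement $L$, the map $x\mapsto L(Rx,0)$ agrees on $\mathbb S_n$ with an affine map, and its values lie in $\operatorname{cl}\Omega$. By the observation above and Proposition 4.3, every solid cuts at most $2K\le p^\varepsilon$ pairs.

Suppose that (Q) is solvable, and take $v,\lambda,P$ from Proposition 4.2. In the coordinates $\omega$, define the affine map
$$L_\tau(x)=\big(\tau v^T\xi^1,\dots,\tau v^T\xi^r,\ 0,\dots,0,\ \tau^2\lambda^Tw\big).$$
The value of $G-\omega_{\kappa+1}$ at $L_\tau(x)$ is $\tau^2(P(x)+o(1))$. So $L_\tau(a_i)\in\operatorname{int}S^*$ and $L_\tau(b_i)\notin S^*$ for all $i$ and all small $\tau>0$.

It remains to realize $L_\tau$ by a placement. In the original coordinates, $L_\tau(x)=(h^*+Ax,\ \rho^*+c^Tx)$, where $A$ and $c$ tend to zero with $\tau$. Put $Y_1=A^T/R$ and $z_1=-c/(2R)$. The matrix
$$\Sigma=\begin{pmatrix}I&-h^*\\-(h^*)^T&\rho^*-R^2\end{pmatrix}$$
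is positive definite by the choice of $R$. For small $\tau$, so is $\Sigma-(Y_1,z_1)^T(Y_1,z_1)$. Let $(Y_2,z_2)$ be its square root, and form $(Y,z)$ by placing $(Y_1,z_1)$ above $(Y_2,z_2)$. The Gram matrix of $(Y,z)$ is $\Sigma$. Hence $Y$ has orthonormal columns and, for $x\in\mathbb S_n$,
$$Y^T\big((Rx,0)-z\big)=h^*+Ax,\qquad\|(Rx,0)-z\|^2=\rho^*+c^Tx.$$
This placement satisfies (9). □

The proof also shows that the tractability of the case $Z=\{0\}$ does not extend to small neighborhoods of the origin.

**Corollary 6.2.** *For each $n$, let $Z_n$ be any neighborhood of $0$ in $\mathbb R^n$. It is $\exists\mathbb R$-hard to decide whether* (CS) *with $Z=Z_n$ has a strict solution.*

*Proof.* In the preceding proof take the family (1), with $S^*=S_{1/2}$, $(h^*,\rho^*)=(1/\sqrt2,\,2)$ and $R=1$. As $\tau\to0$, the apex tends to a unit vector supported on the last two coordinates. A rotation of these two coordinates fixes the data and takes that vector to the last basis vector. Subtract this basis vector from all data points. Solvable instances now have strict separators with apex arbitrarily close to $0$. Unsolvable instances have no strict separator at all. □

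### 6.2 Flat families

We use a theorem of Grigoriev and Pasechnik [8, Theorem 1.2]. Let $E$ be a fixed integer polynomial, and let $Q$ be a map with rational coefficients, degree at most two, and a fixed number of components. Then one can compute in polynomial time real univariate representations of points meeting every connected component of $\{X:E(Q(X))=0\}$. We combine this with the guessing of active constraints, as in the proof that quadratic programming is in NP [20].

*Proof of Theorem 6.1(b).* By Lemma 4.1, there is a constant $c$ such that each $\partial S\cap\Omega$ is covered by the zero sets of $c$ nonconstant affine functions $\pi_j(h,\rho)=\alpha_j^Th+\beta_j\rho+\gamma_j$. For a placement $L$ one has $\pi_j(L(x))=\beta_j\|x\|^2+u_j^Tx+\delta_j$, where
$$u_j=Y\alpha_j-2\beta_jz,\qquad\delta_j=\gamma_j-\alpha_j^TY^Tz+\beta_j\|z\|^2.\tag{10}$$

Guess a vector in $\{-1,1\}^c$ for each data point. Let $\Pi_{\mathcal A}$ and $\Pi_{\mathcal B}$ be the sets of vectors guessed on $\mathcal A$ and on $\mathcal B$. Consider two conditions on a placement $L$ and affine functions $\pi_1,\dots,\pi_c$:

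(i) at each data point $x$, the numbers $\pi_j(L(x))$ have the guessed signs;

(ii) for some $S\in\mathcal S$, every point of $\Omega$ whose sign vector is in $\Pi_{\mathcal A}$ lies in $\operatorname{int}S$, and every point of $\Omega$ whose sign vector is in $\Pi_{\mathcal B}$ lies outside $S$.

These conditions imply (9), after a small change of $z$ that moves the data off the axis. Conversely, suppose that (9) holds, and choose the $\pi_j$ to cover $\partial S\cap\Omega$. A small generic change of $z$ puts the images of the data in $\Omega$ and off the hyperplanes. Each sign cell of $\Omega$ is convex and avoids $\partial S$, so (i) and (ii) hold for a suitable guess.

The unknowns are boundedly many scalars and boundedly many vectors of $\mathbb R^n$, namely $z$, the $u_j$ and the columns of $Y$. Introduce one more scalar $\mu>0$. Condition (i) becomes a system of rational linear inequalities
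$$\pm\big(\beta_j\|x\|^2+u_j^Tx+\delta_j\big)\ge\mu.\tag{11}$$
The other requirements are $\mu>0$, $Y^TY=I$, (10) and (ii). They involve only the scalars and the inner products of the vectors, since a vector equation says that a squared norm vanishes. They form a semialgebraic condition over $\mathbb Q$, taken from a fixed finite list. With boundedly many additional scalars, this condition becomes a single equation $E(Q(X))=0$ of the type above.

If the system is solvable, take a solution whose set of active inequalities in (11) is maximal. Let $V$ be the affine space on which these inequalities hold with equality. The component of $V\cap\{E(Q(X))=0\}$ containing this solution satisfies (11) throughout. Otherwise, a path in the component would reach a solution with a larger active set.

So one guesses the active set, parametrizes $V$ over $\mathbb Q$, computes the sample points of [8], and tests (11) at each of them. The tests are univariate sign determinations, which take polynomial time [3]. □

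## 7 The topology of the solution set

For a fixed apex and spanning data, the solution set is path-connected [1, Lemma 2.1]. For a free apex one has instead a universality theorem, in the spirit of Mnëv's theorem on point configurations [16].

**Theorem 7.1.** *Let $V\subseteq\mathbb R^l$ be the common zero set of finitely many rational polynomials. There are $n$ and disjoint finite sets $\mathcal A,\mathcal B\subseteq\mathbb Q^n$ such that, with $Z=\mathbb R^n$, the map*
$$(z,y,s)\mapsto(y_2/y_1,\dots,y_{l+1}/y_1)$$
*is a homeomorphism from $F(\mathcal A,\mathcal B)$ onto $V$.*

*Proof.* Introduce variables for monomials so that the equations have degree at most two, and homogenize them with a new first variable. Let $U$ be the space of symmetric $k\times k$ matrices obtained by linearizing the resulting quadratic forms, as in Lemma 2.1. The displayed ratios identify $V$ with
$$V_+=\{v\in\mathbb S_k:vv^T\in U,\ v_1>0\}.$$
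Choose a rational basis $\Phi_j$ of $U$ with $\sum_j\|\Phi_j\|\le1/10$. Use Section 3 with $d=2$, $N=3$, $p=K+1$ and
$$W_j(\xi)=\xi^T\Phi_j\,\xi+(\Phi_j)_{11}\,\xi_1.$$
Let $a_i$ and $b_i$ be two distinct rational points of the $i$-th patch of this single sheet.

Let $(z,y,s)\in F(\mathcal A,\mathcal B)$. The patches are connected, so $f$ has a zero in each of them and Lemma 3.2(b) applies. Put $\mu=s^2$, $\tau=-y^Tz$ and $\lambda=-2\mu z_w$. Comparing coefficients in (5) shows that $y$ and $z$ have no $\zeta$-components. Writing $v\in\mathbb S_k$ for the $\xi$-part of $y$, it also gives
$$vv^T=\sum_j\lambda_j\Phi_j,\qquad2\mu z_\xi=v_1^2\mathbf e_1-2\tau v,\qquad\tau^2=\mu(1+\|z\|^2).\tag{12}$$
Multiply the second equation by $v^T$. In the third, split $z$ into its components along $y$ and orthogonal to $y$. One gets
$$2\tau(1-\mu)=v_1^3,\qquad\tau^2(1-\mu)=\mu+\frac c{4\mu},\qquad\text{where }c=\|\lambda\|^2+v_1^4(1-v_1^2).\tag{13}$$
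The first equation in (12) gives $\|\lambda\|\ge10$. Hence $c\ge100$, $\mu<1$ and $|\tau|\ge5$. On the sheet, $y^T(x-z)=v^T\xi+\tau$ therefore has the sign of $\tau$. The inequality $f(a_1,z,y,s)\le0$ forces $\tau>0$, and so $v\in V_+$. Eliminating $\tau$ from (13) yields
$$v_1^6=(1-\mu)(4\mu+c/\mu).\tag{14}$$

Conversely, let $v\in V_+$. It determines $\lambda$ and $c$ continuously. The right-hand side of (14) has negative derivative and decreases from $+\infty$ to $0$ on $(0,1]$. So (14) has exactly one root $\mu\in(0,1)$, which depends continuously on $v$. Then $\tau>0$ and $z$ are determined, uniquely and continuously, by (13), the second equation of (12), and $z_w=-\lambda/(2\mu)$. These values satisfy $y^Tz=-\tau$ and (12), hence also (5). Since $v^T\xi+\tau>0$ on the sheet, $f$ vanishes there, and $(z,y,\sqrt\mu)\in F(\mathcal A,\mathcal B)$. □

**Remark 7.2.** The separators in Theorem 7.1 pass through all the data points, so none of them is strict. Taking for $V$ the real roots of an irreducible polynomial, one obtains conically separable rational data for which every separator has an axis that is algebraic of arbitrarily high degree.
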